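\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\fbel}{\operatorname{fbel}}
\newcommand{\fpl}{\operatorname{fpl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\Large When Can the Fiducial Argument Be Valid?\\ A Likelihood Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inferential models achieve validity by adding a predictive random set to the fiducial argument. We ask whether a good choice of the data generating equation can replace this step, when the set of fiducial solutions is reported as a Dempster--Shafer belief function. For every equation, the plausibility of a parameter value is at most its relative likelihood. We prove that in regular i.i.d.\ models with a compact convex parameter set of dimension $d$, some equation attains this bound for large samples, on data of probability tending to one. The attainment is exact for $d\ge2$ and has exponentially small error for $d=1$. Consequently, in these models the fiducial argument can be made asymptotically valid for all assertions if and only if $d\le2$. Equations that generate the observations separately never achieve this. We also obtain finite sample validity for location families with a continuous log-concave density on the line, and exact calibration for a bivariate normal mean with known covariance.
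\end{abstract}

\noindent{\bf keywords}
Data generating equation, Dempster--Shafer theory, Fiducial inference, Inferential model, Point process, Relative likelihood

\section{Introduction}

The fiducial argument of \citet{Fisher1930}, in its modern form, starts from a data generating equation (DGE) $Y=G(U,\theta)$. One draws a fresh copy of $U$, solves the equation for $\theta$ at the observed data, and conditions on the existence of a solution. Keeping the whole solution set gives the belief function of Dempster--Shafer (DS) theory \citep{Dempster1966}. Picking one solution gives a generalized fiducial distribution \citep{Hannig2016}.

With the usual equations, these methods can give high belief to false assertions far too often. This prompted the method of weak beliefs \citep{MZL2010} and then inferential models (IMs) \citep{MartinLiu2013}, which replace the fresh copy of $U$ by a predictive random set. The resulting frequentist guarantee is called validity. The false confidence theorem of \citet{Balch2019} shows that additive distributions cannot be expected to have it. It leaves open whether a fiducial solution \emph{set} can.

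\citet{CuiHannig2022} compared the two approaches. When a solution exists with probability one, they showed that fiducial probability lies between IM belief and plausibility, and they interpreted IMs as confidence curves built from fiducial distributions. They observed that conditioning on an ancillary statistic preserves these conclusions, and left non-ancillary conditioning as an open problem. The later finite sample comparisons of \citet{Martin2023} and \citet{Raner2026} concern, respectively, invariant models and equations that are always solvable after a preliminary reduction.

A third approach takes the relative likelihood as the plausibility of a parameter value \citep{Shafer1976,Wasserman1990,Denoeux2014}. It is normally treated as an alternative to the fiducial construction \citep{Shafer1982,Cuzzolin2026}. For discrete data it has long been known that the DS plausibility of a point is proportional to its likelihood \citep{Dempster1966,Shafer1982}. The proportionality factor depends on the DGE, and validity is decided by this factor.

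We study the best that can be done over all DGEs, with no ancillarity requirement. Our main result, Theorem~\ref{thm:main}, concerns regular i.i.d.\ models with a compact convex parameter set of dimension $d$. For large samples, it constructs a DGE under which the plausibility of each parameter value \emph{equals} its relative likelihood, on data of probability tending to one. When $d=1$ an exponentially small error is allowed. No DGE gives larger values. The solution sets shrink at the rate $n^{-1/2}$. It follows that the smallest achievable limit of the worst-case probability of giving belief $1-\alpha$ to a false assertion is
\begin{equation}\label{eq:Psi}
\Psi_d(\alpha)=P(\chi^2_d\ge-2\log\alpha).
\end{equation}
This is below $\alpha$ for $d=1$, equal to $\alpha$ for $d=2$, and above $\alpha$ for $d\ge3$. In these models, therefore, a choice of DGE can asymptotically replace the predictive random set exactly when there are at most two parameters.

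Mathematically, the task is to couple all the distributions of a model so that they take as few distinct values as possible. For unimodal shift families on the line this is done by the layered coupler of \citet{Wilson2000}, which our one-parameter construction extends. \citet{MakurSingh2024} obtained such minimal couplings for finite families whose second largest probabilities sum to at most one, a condition that fails for fine discretizations of regular models. Selecting the data from a shared Poisson process is familiar in information theory \citep{LiElGamal2018}, although our selection rule is different. The main theorem uses a repulsive point process, built with the rounding method of \citet{DevilleTille1998} and \citet{Srinivasan2001}, and the selection theorem of \citet{Artstein1983}.

Section~\ref{s:def} defines fiducial belief and gives its basic properties. Section~\ref{s:exact} constructs DGEs that are valid in finite samples and compares them with IMs. Section~\ref{s:regular} treats regular models. Section~\ref{s:disc} discusses the meaning and the limits of the results.

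\section{Fiducial belief functions revisited}\label{s:def}

The data $Y$ take values in a Euclidean space and have distribution $P_\theta$, with density $f_\theta$ relative to a Radon measure $\nu$. Both discrete and continuous data are allowed. The parameter set $\Theta\subset\mathbb R^d$ and all assertions $A\subset\Theta$ are Borel, and $\theta\mapsto f_\theta(y)$ is continuous. Put
\[
\bar f(y)=\sup_{\theta\in\Theta}f_\theta(y),\qquad R_y(\theta)=f_\theta(y)/\bar f(y).
\]
Data with $\bar f(y)=0$ are ignored, and ``almost every'' refers to $\nu$.

A DGE is a jointly measurable map $G$, together with a random element $U$ of a standard Borel space, such that $G(U,\theta)\sim P_\theta$ for every $\theta$. The law of $U$ is free of $\theta$. The solution set is $\Theta_y(u)=\{\theta:G(u,\theta)=y\}$. It may be empty with probability one, so we condition on an approximate solution, as is customary in generalized fiducial inference. Let $B(y,\epsilon)$ be the closed ball and write $G(u,A)=\{G(u,\theta):\theta\in A\}$.

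\begin{definition}
The fiducial plausibility and belief of an assertion $A$ are
\begin{equation}\label{eq:fpl}
\fpl_y(A)=\limsup_{\epsilon\downarrow0}
\frac{P\{G(U,A)\cap B(y,\epsilon)\ne\emptyset\}}{P\{G(U,\Theta)\cap B(y,\epsilon)\ne\emptyset\}},
\qquad \fbel_y(A)=1-\fpl_y(A^c).
\end{equation}
The DGE is valid if
\begin{equation}\label{eq:valid}
P_\theta\{\fbel_Y(A)\ge1-\alpha\}\le\alpha
\quad\text{for all }A,\ \theta\notin A,\ \alpha\in(0,1).
\end{equation}
\end{definition}

Outer probabilities are used where necessary. When $G$ takes values in a lattice, \eqref{eq:fpl} is Dempster's definition. We abbreviate $\fpl_y(\{\theta\})$ to $\fpl_y(\theta)$. By monotonicity, \eqref{eq:valid} is equivalent to $P_\theta\{\fpl_Y(\theta)\le\alpha\}\le\alpha$ for all $\theta$ and $\alpha$. In the terminology of \citet{CuiHannig2022}, this says that $1-\fpl_y(\theta)$ is a conservative confidence curve.

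We use the Lebesgue--Besicovitch differentiation theorem: the $\nu$-averages of a locally integrable function over $B(y,\epsilon)$ converge to its value at $y$, for almost every $y$ \citep[Chapter 2]{Mattila1995}. It extends the classical likelihood bound to arbitrary DGEs.

\begin{proposition}\label{prop:ceiling}
For every DGE and every $\theta$, we have $\fpl_y(\theta)\le R_y(\theta)$ for almost every $y$.
\end{proposition}
\begin{proof}
For $A=\{\theta\}$ the numerator in \eqref{eq:fpl} is $P_\theta\{B(y,\epsilon)\}$. The denominator is at least $P_{\theta'}\{B(y,\epsilon)\}$ for any $\theta'$. Hence $\fpl_y(\theta)\le f_\theta(y)/f_{\theta'}(y)$ almost everywhere on $\{f_{\theta'}>0\}$. Let $\theta'$ range over a countable dense subset of $\Theta$.
\end{proof}

\begin{example}\label{ex:normal}
Let $Y\sim N(\theta,I_d)$. The usual equation $Y=\theta+U$ gives $\fpl_y(\theta)=0$. Since $-2\log R_Y(\theta)\sim\chi^2_d$, every DGE satisfies $P_\theta\{\fpl_Y(\theta)\le\alpha\}\ge\Psi_d(\alpha)$. Thus no valid DGE exists when $d\ge3$.
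\end{example}

Our constructions will have a discrete range. We say that a random countable set has \emph{mean density} $m$ if its expected number of points in each Borel set $B$ is $\int_Bm\,d\nu$.

\begin{lemma}\label{lem:hit}
If $\Pi$ has a locally integrable mean density $m$, then for almost every $y$,
\[
P\{\Pi\cap B(y,\epsilon)\ne\emptyset\}/\nu\{B(y,\epsilon)\}\longrightarrow m(y).
\]
The same limit holds for the probability of exactly one point in $B(y,\epsilon)$.
\end{lemma}
\begin{proof}
Let $m_k$ be the mean density of the points of $\Pi$ having no other point within distance $1/k$. Since $\Pi$ is almost surely locally finite, $m_k\uparrow m$ almost everywhere. If $2\epsilon<1/k$, both probabilities lie between $\int_{B(y,\epsilon)}m_k\,d\nu$ and $\int_{B(y,\epsilon)}m\,d\nu$. Differentiate and then let $k\to\infty$.
\end{proof}

Call a DGE \emph{locally finite} if $G(U,\Theta)$ is contained in a point process with a locally integrable mean density $\mu$. Then $G(U,A)$ has a mean density $m_A$, with $m_{\{\theta\}}=f_\theta$. Lemma~\ref{lem:hit} shows that, for each $A$ and almost every $y$, the limit in \eqref{eq:fpl} exists and
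\begin{equation}\label{eq:ratio}
\fpl_y(A)=\frac{m_A(y)}{m_\Theta(y)},\qquad
\sup_{\theta\in A}f_\theta(y)\le m_A(y)\le\mu(y).
\end{equation}
The lower bound uses a countable dense subset of $A$.

This limit is a genuine DS plausibility. To see this, disintegrate the measure $P(du)\sum_{x\in G(u,\Theta)}\delta_x(dy)$ as $m_\Theta(y)\nu(dy)P^y(du)$. Under the Palm distribution $P^y$, the set $\Theta_y(U)$ is nonempty and meets $A$ with probability $m_A(y)/m_\Theta(y)$. By the last part of Lemma~\ref{lem:hit}, the same limit results if one keeps only the minimizers of $|y-G(U,\theta)|$, as in the definition of a generalized fiducial distribution.

By \eqref{eq:ratio}, the likelihood bound is attained whenever we can take $\mu=\bar f$. This is not always possible. If $\theta\in\{1,2,3\}$ and $P_\theta$ is uniform on $\{1,2,3\}\setminus\{\theta\}$, then $\sum_y\bar f(y)=3/2$, whereas $G(U,\Theta)$ almost surely has at least two points.

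The last lemma of this section turns a point process into a DGE.

\begin{lemma}\label{lem:select}
Let $\Pi$ be a random nonempty finite set, and let $(Q_t)$ be a measurable family of distributions indexed by a standard Borel space. Suppose that
\begin{equation}\label{eq:hall}
Q_t(B)\le P(\Pi\cap B\ne\emptyset)\quad\text{for all $t$ and all Borel $B$.}
\end{equation}
Let $W\sim U(0,1)$ be independent of $\Pi$. There is a jointly measurable map $H$ such that $H(\Pi,W,t)\in\Pi$ and $H(\Pi,W,t)\sim Q_t$ for all $t$.
\end{lemma}
\begin{proof}
By the theorem of \citet{Artstein1983}, \eqref{eq:hall} implies that $\Pi$ and $Y\sim Q_t$ can be coupled so that $Y\in\Pi$. Give the nonempty compact sets the Hausdorff metric. The relation $y\in F$ is closed, so for each $t$ these couplings form a nonempty weakly compact set, and the graph over $t$ is Borel. A Borel set with nonempty compact sections has a Borel selector \citep[Theorem 18.18]{Kechris1995}. Disintegrate the selected coupling given $\Pi$, measurably in $t$, and realize the resulting kernel using $W$. Any value outside $\Pi$, which has probability zero for each $t$, is replaced by a point of $\Pi$.
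\end{proof}

\section{Fiducial belief functions and inferential models}\label{s:exact}

The results in this section hold in finite samples. First let $\Theta$ be an interval, and define
\[
m_A^*(y)=\int_0^\infty\#\big\{\text{components $J$ of }\{\theta:f_\theta(y)>t\}\text{ with }\bar J\cap A\ne\emptyset\big\}\,dt .
\]
We call the likelihood unimodal at $y$ if all these level sets are intervals. In that case $m_A^*(y)=\sup_{\theta\in A}f_\theta(y)$.

\begin{theorem}\label{thm:one}
Let $\Theta$ be a nondegenerate interval. Suppose that $m_\Theta^*$ is locally integrable and that $m_K^*$ is integrable for every compact $K\subset\Theta$. Then there is a locally finite DGE with $m_A\le m_A^*$ almost everywhere, for each $A$. In particular, for almost every $y$ with a unimodal likelihood,
\begin{equation}\label{eq:consonant}
\fpl_y(A)=\sup_{\theta\in A}R_y(\theta).
\end{equation}
\end{theorem}
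\begin{proof}
A \emph{tile} is a triple $(y,t,J)$, where $t>0$ and $J$ is a component of $\{\theta:f_\theta(y)>t\}$. Write $l=\inf J$ and $r=\sup J$. Let $\Lambda$ be the measure on tiles given by $\nu(dy)\,dt$ and counting measure on components. For each $\theta$, the restriction of $\Lambda$ to $\{\theta\in J\}$ is a probability measure with $y$-marginal $P_\theta$. Also $\Lambda(\theta\in\bar J\setminus J)=0$, because this event forces $t=f_\theta(y)$.

For interior points $s<s'$ of $\Theta$, we have $\Lambda$-almost everywhere
\[
\one\{s'\in J\}-\one\{s\in J\}=\one\{s<l<s'\}-\one\{s<r<s'\}.
\]
All terms are integrable, and the left side has integral zero. Thus $l$ and $r$ induce the same locally finite measure on the interior of $\Theta$.

Fix an interior point $\theta_0$. Draw a first tile from $\Lambda$ restricted to $\{\theta_0\in J\}$. As long as the current tile has right endpoint $s<\sup\Theta$, draw the next from the conditional distribution $\Lambda(\cdot\mid l=s)$.

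We claim that the sum of the subprobability laws of the first $k$ tiles is at most $\Lambda$. If this holds for $k$, the sum of the laws of their right endpoints in $(\theta_0,\sup\Theta)$ is bounded by the common endpoint measure. The sum of the laws of tiles $2,\dots,k+1$ is then at most $\Lambda$ restricted to $\{l>\theta_0\}$. Adding the first tile proves the claim for $k+1$.

Extend the chain to the left in the same way. The mean measure of all the drawn tiles is at most $\Lambda$. Only finitely many of them meet any compact subset of $\Theta$, so their closures cover $\Theta$. Let $U$ be the chain, and let $G(U,\theta)$ be the label $y$ of the leftmost tile whose closure contains $\theta$.

For fixed $\theta$, this tile almost surely contains $\theta$. Its law is bounded by the probability measure $\Lambda|_{\{\theta\in J\}}$, and so equals it. Hence $G(U,\theta)\sim P_\theta$. The bound by $\Lambda$ gives $m_A\le m_A^*$, and \eqref{eq:consonant} follows from \eqref{eq:ratio}.
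\end{proof}

The right side of \eqref{eq:consonant} is the plausibility of the nested random set $\{\theta:R_y(\theta)>W\}$, with $W\sim U(0,1)$. Here the likelihood-based belief function is itself fiducial, and its nested form is produced by the conditioning.

\begin{corollary}\label{cor:logconcave}
Let $X_1,\dots,X_n$ be i.i.d.\ with density $p(x-\theta)$, $\theta\in\mathbb R$, where $p$ is continuous and log-concave. For every $n\ge1$ there is a valid DGE satisfying \eqref{eq:consonant}.
\end{corollary}
\begin{proof}
The likelihood is unimodal and $p(x)\le Ce^{-c|x|}$, so Theorem~\ref{thm:one} applies. Given the differences $X_i-X_1$, the variable $Z=X_1-\theta$ has a log-concave density $h$, and $R_Y(\theta)=h(Z)/\max h$. The length $L(s)$ of $\{h\ge e^{-s}\max h\}$ is concave in $s\ge0$. For $s>0$, the conditional probability of $-\log R_Y(\theta)\ge s$ is therefore
\[
(\max h)\,e^{-s}\int_0^\infty e^{-t}L'(s+t)\,dt
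\le e^{-s}(\max h)\int_0^\infty e^{-t}L'(t)\,dt\le e^{-s}.\qedhere
\]
\end{proof}

By Theorem 4.1 of \citet{CuiHannig2022}, applied to the confidence curve $1-R_y$, this fiducial belief function is also the belief function of a valid IM.

The next construction works in any dimension.

\begin{theorem}\label{thm:poisson}
Suppose that $\bar f$ is locally integrable. Suppose also that under each $P_\theta$ the variable $R_Y(\theta)$ has a continuous distribution function $F_\theta$ with $F_\theta(t)\ge t$ on $[0,1]$. Then some locally finite DGE has $\fpl_y(\theta)=R_y(\theta)$ for each $\theta$ and almost every $y$. In such a model, a valid DGE exists if and only if every $F_\theta$ is uniform.
\end{theorem}
\begin{proof}
Let $U$ be a Poisson process with intensity $\bar f\,d\nu$, whose points $y$ carry independent uniform marks $W_y$. Given $\theta$, retain $y$ if $R_y(\theta)>0$ and
\[
W_y\le R_y(\theta)/F_\theta\{R_y(\theta)\}.
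\]
The retained points form a Poisson process with intensity density $f_\theta(y)/F_\theta\{R_y(\theta)\}$. The expected number with $R_y(\theta)>t$ is
\[
\int_t^1\frac{dF_\theta}{F_\theta}=-\log F_\theta(t).
\]
This is finite and continuous for $t>0$, and diverges as $t\downarrow0$. So there is almost surely a unique retained point maximizing $R_y(\theta)$. Call it $G(U,\theta)$. Break ties by a fixed measurable rule, and use any fixed measurable choice of a point of $U$ if no maximizer exists.

A retained point at $y$ is the maximizer with probability $F_\theta\{R_y(\theta)\}$. By the Mecke formula \citep{LastPenrose2017}, $G(U,\theta)$ has density $f_\theta$. Now apply \eqref{eq:ratio} with $\mu=\bar f$. The last statement follows from this construction and Proposition~\ref{prop:ceiling}.
\end{proof}

\begin{example}
Return to Example~\ref{ex:normal}. Theorems~\ref{thm:one} and \ref{thm:poisson} show that the likelihood bound is attained for every $d$, and that a valid DGE exists if and only if $d\le2$.

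For $d=1$ one can use the coupler of \citet{Wilson2000}. Let $Y$ be the point nearest to $\theta$ in a uniformly shifted lattice with spacing $2S$, where $S\sim\chi_3$. Conditioning on a lattice point at $y$ reweights $S$ by $1/S$. The solution set is then an interval centered at $y$ with half-length $\chi_2$.

For $d=2$, let $U$ be a Poisson process in the plane with intensity $1/(2\pi)$. All points are retained, and the equation reads
\[
Y=\text{the point of $U$ nearest to }\theta .
\]
The solution set is the Voronoi cell of $y$ in $U\cup\{y\}$, a bounded convex polygon. It contains $\theta$ when the disc with center $\theta$ and radius $|y-\theta|$ is empty. Thus $\fpl_y(\theta)=e^{-|y-\theta|^2/2}$, which is exactly the usual $p$-value.
\end{example}

In both cases the fiducial belief is at most the belief of the standard IM based on $Y=\theta+U$ and centered balls. Without conditioning, Theorem 3.1 of \citet{CuiHannig2022} orders IM belief and fiducial probability the other way.

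\section{Fiducial belief functions and likelihood in regular models}\label{s:regular}

The hypotheses of Section~\ref{s:exact} need not hold in a regular model, even for large samples. Likelihoods can have several modes. When $d=2$, the distribution of $R_Y(\theta)$ can lie on either side of the uniform. When $\bar f$ is integrable, a Poisson process can be empty. We now remove these obstacles.

\begin{assumption}\label{ass}
The data $Y=(X_1,\dots,X_n)$ are i.i.d.\ with positive density $p_\theta$, and $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The model extends to a compact convex set $\Theta^+$, containing $\Theta$ in its interior, on which:
\begin{enumerate}
\item[(i)] the parameter is identifiable and $\sup_\theta p_\theta$ is integrable;
\item[(ii)] $\log p_\theta(x)$ is three times continuously differentiable in $\theta$, and its derivatives of orders one to three are bounded by $M(x)$, where $\sup_\theta E_\theta M(X_1)^3<\infty$;
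\item[(iii)] the score has mean zero and covariance $I(\theta)=-E_\theta\nabla^2\log p_\theta(X_1)$, which is continuous and positive definite.
\end{enumerate}
\end{assumption}

We record the standard likelihood asymptotics that we need; see \citet{vdV1998} for background. Let $\hat\theta$ be a measurable maximum likelihood estimator over $\Theta^+$, and put $R_y^+(\theta)=f_\theta(y)/f_{\hat\theta}(y)$. Then $R^+\le R$, with equality when $\hat\theta\in\Theta$. Fix a compact neighborhood $\Theta'$ of $\Theta$ in the interior of $\Theta^+$. Uniformly over $\theta\in\Theta'$,
\begin{equation}\label{eq:wilks}
\sqrt n\,I(\theta)^{1/2}(\hat\theta-\theta)\Rightarrow N(0,I_d),
\qquad -2\log R_Y^+(\theta)\Rightarrow\chi^2_d .
\end{equation}
Let $E_n$ be the set of data satisfying
\begin{equation}\label{eq:En}
\begin{gathered}
\hat\theta\in\Theta',\qquad \frac1n\sum_iM(X_i)\le C,\qquad
\Big\|\frac1n\nabla^2\log f_{\hat\theta}+I(\hat\theta)\Big\|\le o_n,\\
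R_y^+(\theta)\le e^{-cn|\theta-\hat\theta|^2}\quad\text{for all }\theta\in\Theta^+.
\end{gathered}
\end{equation}
For suitable $c,C>0$ and $o_n\to0$, we have $\inf_{\theta\in\Theta}P_\theta(E_n)\to1$. Near $\hat\theta$, the last inequality follows from Taylor's theorem. Away from $\hat\theta$, it follows from the uniform law of large numbers, since identifiability and compactness bound the Kullback--Leibler divergence away from zero.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are $c',C'>0$ and, for all sufficiently large $n$, a locally finite DGE with the following properties. Put $\epsilon_n=0$ if $d\ge2$ and $\epsilon_n=e^{-c'n}$ if $d=1$. For each $\theta\in\Theta$ and almost every $y\in E_n$,
\begin{equation}\label{eq:attain}
(1+\epsilon_n)^{-1}R_y^+(\theta)\le\fpl_y(\theta)\le R_y(\theta).
\end{equation}
For each $A$ and almost every $y\in E_n$ with $\hat\theta\in\Theta$,
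\begin{equation}\label{eq:local}
\fpl_y(A)\le C'\exp\{-\sqrt n\,\dist(\hat\theta,A)\}.
\end{equation}
In particular, if $d\ge2$, then $\fpl_y(\theta)=R_y(\theta)$ for almost every $y\in E_n$ with $\hat\theta\in\Theta$.
\end{theorem}

The proof uses the following known rounding lemma \citep{DevilleTille1998,Srinivasan2001}. We include its short proof.

\begin{lemma}\label{lem:round}
Given $q_1,\dots,q_k\in[0,1]$, there are Bernoulli variables $Z_j$ with means $q_j$ such that $\sum_jZ_j\ge\lfloor\sum_jq_j\rfloor$, $EZ_iZ_j\le q_iq_j$ for $i\ne j$, and
\[
E\prod_j(1-t_jZ_j)\le\prod_j(1-t_jq_j)\quad\text{for all }t_j\in[0,1].
\]
\end{lemma}
\begin{proof}
While two coordinates are fractional, move them by a random step $(T,-T)$ of mean zero that ends when one of them reaches $0$ or $1$. Round a last fractional coordinate on its own, preserving its mean. The functions $q_iq_j$ and $\prod_j(1-t_jq_j)$ are concave along each of these moves, so their expectations do not increase.
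\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in \eqref{eq:attain} is Proposition~\ref{prop:ceiling}.

Suppose first that $d=1$. For any fixed $\theta_0\in\Theta$, counting level crossings gives $m_\Theta^*\le f_{\theta_0}+\int_\Theta|\partial_\theta f_\theta|\,d\theta$, which is integrable. So Theorem~\ref{thm:one} applies. On $E_n$ the log likelihood is concave in a neighborhood of $\hat\theta$ of fixed radius. By \eqref{eq:En}, the total variation of the likelihood outside this neighborhood is at most $\epsilon_nf_{\hat\theta}$, for suitable $c'$ and large $n$.

Let $K\subset\Theta$ be a closed interval and let $s$ be its point nearest to $\hat\theta$. A level-set component that meets $K$ either contains $s$ or is entered by an upcrossing as one moves away from $\hat\theta$. Such crossings occur only outside the neighborhood. Integrating over levels gives
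\[
m_K^*\le f_s+\epsilon_nf_{\hat\theta}.
\]
Taking $K=\Theta$ proves \eqref{eq:attain}. If $\hat\theta\in\Theta$, covering $A$ by two intervals gives $\fpl_y(A)\le2e^{-cn\dist(\hat\theta,A)^2}+2\epsilon_n$. This implies \eqref{eq:local}, because $\Theta$ is bounded.

From now on $d\ge2$. We construct a point process with mean density $f_{\hat\theta}$ on $E_n$ and verify \eqref{eq:hall}.

\medskip
\emph{Step 1: local masses and constants.}
On $E_n$ put $z=z(y)=\sqrt n\,\hat\theta$. By Taylor's theorem,
\begin{equation}\label{eq:quad}
\log R_y^+(\theta)=-\tfrac12h^\top I(\theta)h+o(1),\qquad h=z-\sqrt n\,\theta,
\end{equation}
uniformly over $y\in E_n$ and bounded $h$. Let $\lambda(\theta)=(2\pi)^{-d/2}\det I(\theta)^{1/2}$, and choose bounds $0<\lambda_-\le\lambda\le\lambda_+$ on $\Theta'$. For cubes $D$ within a fixed bounded neighborhood of $\sqrt n\,\theta$, \eqref{eq:wilks} and \eqref{eq:quad} give
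\begin{equation}\label{eq:mass}
\int_{E_n\cap\{z\in D\}}f_{\hat\theta}\,d\nu
=E_\theta\big[1/R_Y^+(\theta);\,E_n,\,z\in D\big]
\le\lambda(\theta)|D|+o(1).
\end{equation}
This is uniform in $D$ and $\theta\in\Theta'$. For $\theta\in\Theta$ the inequality is an equality, up to a uniform $o(1)$.

Choose the following constants in order. None depends on $n$.
\begin{itemize}
\item Take $s\in(0,1]$ and an integer $L$ with $\lambda_+s^d\le1/2$ and $\lambda_-(Ls)^d\ge3$. Put $\rho_0=\sqrt d\max(Ls,2)$.
\item Let $3g_0$ be the minimum of $\exp\{-h^\top I(\theta)h/2\}$ over $|h|\le\rho_0$ and $\theta\in\Theta$. Put $\eta=g_0^2/2$, $b_0=\log(2/\eta)$ and $\beta=e^{-b_0}/2$.
\item Take $\rho\ge\rho_0$ with $e^{w-cw^2}\le\beta$ for all $w\ge\rho$. Let the integer $N\ge2$ bound the number of cubes of a grid of side $s$ that can meet a ball of radius $\rho$.
\item Take $\gamma_1>0$ such that, for $b_1,b_2\ge0$ with $b_1+b_2\le b_0$,
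\begin{equation}\label{eq:gamma}
\beta b_2+2\beta\{1-e^{-b_1^2/(2N)}\}\ge2\gamma_1(b_1+b_2)^2.
\end{equation}
\item Take $\delta\in(0,s)$ so small that $a=(1-\delta/s)^d$ satisfies $1-a\le\eta/2$ and $1/a-1\le2\gamma_1$. In particular $a\ge1/2$.
\item Put $\gamma_2=(1-e^{-c\delta^2/4})/2$ and $\zeta=\gamma_1(\gamma_2/4)^2$.
\end{itemize}
Let $\mu$ be the finite measure with $\nu$-density $f_{\hat\theta}$ on $E_n$ and $f_{\hat\theta}/\beta$ on $E_n^c$.

\medskip
\emph{Step 2: the point process.}
Let $\xi$ be uniform on $[0,Ls)^d$. Divide $\mathbb R^d$ into the cubes $\xi+sj+[0,s)^d$, $j\in\mathbb Z^d$, and group them into cubic blocks of $L^d$ cubes. Define
\[
C_j=\{y\in E_n:z\in\xi+sj+[0,s-\delta)^d\},\qquad q_j=\mu(C_j)/a .
\]
By \eqref{eq:mass}, for large $n$ every $q_j$ is at most one. Moreover, for every $\theta\in\Theta$, the $q_j$ in the block containing $\sqrt n\,\theta$ sum to at least two.

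Given $\xi$, apply Lemma~\ref{lem:round} independently in each block. For each $j$ with $Z_j=1$, draw one point independently from $\mu(\cdot\mid C_j)$. Add an independent Poisson process with intensity $\mu$ on $E_n^c$. Call the resulting finite process $\Pi$. In this step and the next, points are counted with multiplicity.

Let $\mu_\xi$ be the mean measure of $\Pi$ given $\xi$. Each $y\in E_n$ belongs to some $C_j$ with probability $a$, so
\begin{equation}\label{eq:mean}
E\mu_\xi=\mu,\qquad \mu_\xi\le\mu/a .
\end{equation}
By Lemma~\ref{lem:round}, the expected number of ordered pairs of different points in $B\times B'$ is at most $4\mu(B)\mu(B')$. The same lemma gives
\begin{equation}\label{eq:void}
P(\Pi\cap B=\emptyset\mid\xi)\le e^{-\mu(B\setminus E_n)}\prod_j\{1-\mu_\xi(B\cap C_j)\}.
\end{equation}

For $\theta\in\Theta$, set $w=|z-\sqrt n\,\theta|$ on $E_n$ and $w=\infty$ elsewhere. The gaps between the sets $C_j$ ensure that $\Pi$ has at most one point with $w<\delta/2$. The rounding ensures that it has at least two points with $w\le\rho_0$.

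\medskip
\emph{Step 3: distributions that can be selected from $\Pi$.}
Fix $\theta\in\Theta$. Let $Q$ be a probability measure whose $\mu$-density $g$ satisfies:
\begin{enumerate}
\item[(a)] $g\le1$ everywhere, $g\le1-\gamma_2$ on $\{w\ge\delta/2\}$, and $g\le\beta$ on $\{w>\rho\}$;
\item[(b)] $g\ge g_0$ on $\{w\le\rho_0\}$;
\item[(c)] $\int_{w\le\rho}(g-t)_+\,d\mu\le1-t+t\log t+\zeta$ for all $t\in[e^{-b_0},1]$.
\end{enumerate}
We claim that $Q$ satisfies \eqref{eq:hall}, that is, $P(\Pi\cap B=\emptyset)\le Q(B^c)$ for every Borel $B$. Put $b=\mu(B)$. There are four cases.

\emph{Case 1: $Q(B^c)\le\eta$.} If $\Pi$ misses $B$, it has two points in $B'=B^c\cap\{w\le\rho_0\}$. By the pair bound and (b), this has probability at most
\[
2\mu(B')^2\le2Q(B^c)^2/g_0^2\le Q(B^c).
\]

\emph{Case 2: $Q(B^c)>\eta$ and $b\ge b_0$.} The variable $\mu_\xi(B)$ has mean $b$ and lies in $[0,b/a]$. By \eqref{eq:void} and convexity,
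\[
P(\Pi\cap B=\emptyset)\le Ee^{-\mu_\xi(B)}\le1-a+ae^{-b/a}\le\eta<Q(B^c).
\]

\emph{Case 3: $b\le\gamma_2/4$.} Put $b'=\mu(B\cap\{w\ge\delta/2\})$. Every pair of points in $B$ has a member with $w\ge\delta/2$. Bonferroni's inequality and (a) give
\[
P(\Pi\cap B\ne\emptyset)\ge b-4bb'\ge b-\gamma_2b'\ge Q(B).
\]

\emph{Case 4: $\gamma_2/4<b<b_0$.} Split $B$ into $B_1=B\cap\{w\le\rho\}$ and $B_2=B\setminus B_1$. Put $b_i=\mu(B_i)$ and $T_i=\mu_\xi(B_i)$. At most $N$ of the sets $C_j$ meet $B_1$. Apply $1-u-u'\le(1-u)e^{-u'}$ and the arithmetic--geometric mean inequality in \eqref{eq:void} to obtain
\[
P(\Pi\cap B=\emptyset)\le EF(T_1,T_2),\qquad F(x_1,x_2)=(1-x_1/N)^Ne^{-x_2}.
\]
The second partial derivatives of $F$ lie in $[0,1]$ on $[0,N]\times[0,\infty)$. By \eqref{eq:mean}, $ET_i=b_i$ and $\operatorname{Var}T_i\le(1/a-1)b_i^2\le2\gamma_1b_i^2$. Taylor's theorem therefore gives
\[
P(\Pi\cap B=\emptyset)\le F(b_1,b_2)+\gamma_1b^2\le e^{-b-b_1^2/(2N)}+\gamma_1b^2 .
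\]
On the other hand, $Q(B_1)\le tb_1+\int_{w\le\rho}(g-t)_+\,d\mu$. Taking $t=e^{-b_1}$ in (c) and using (a) on $B_2$, we get
\[
Q(B^c)\ge e^{-b_1}-\beta b_2-\zeta .
\]
Since $e^{-b}\ge2\beta$ and $e^{-b_1}-e^{-b}\ge2\beta b_2$, it follows from \eqref{eq:gamma} that
\[
Q(B^c)-P(\Pi\cap B=\emptyset)
\ge\beta b_2+2\beta\{1-e^{-b_1^2/(2N)}\}-\gamma_1b^2-\zeta
\ge\gamma_1b^2-\zeta\ge0 .
\]
This proves the claim.

\medskip
\emph{Step 4: decomposition of $P_\theta$.}
The density $g_\theta=dP_\theta/d\mu$ equals $R_y^+(\theta)$ on $E_n$ and is at most $\beta$ elsewhere. On $E_n$ it is at most $e^{-cw^2}$, hence at most $1-2\gamma_2$ when $w\ge\delta/2$. By \eqref{eq:quad}, for large $n$ it is at least $2g_0$ on $\{w\le\rho_0\}$.

By \eqref{eq:wilks}, uniformly in $\theta\in\Theta$ and $t\in[e^{-b_0},1]$,
\begin{align*}
\int_{w\le\rho}(g_\theta-t)_+\,d\mu
&\le E_\theta\{1-t/R_Y^+(\theta)\}_+=E(1-te^{\chi_d^2/2})_++o(1)\\
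&\le\int_t^1(1-t/x)\,dx+o(1)=1-t+t\log t+o(1).
\end{align*}
The second inequality is where we use $d\ge2$, since $e^{-\chi_2^2/2}$ is uniform. Thus $g_\theta$ satisfies (c) with $\zeta/2$ in place of $\zeta$, for large $n$.

To obtain \eqref{eq:local}, we write $g_\theta$ as a mixture of truncated densities. Let $\rho'\ge\rho$ and $D_\theta=\{y\in E_n:z-\sqrt n\,\theta\in[1,2]^d\}$. For $v\ge0$, put $g_{\theta,v}=g_\theta$ off $E_n$, and on $E_n$ put
\[
g_{\theta,v}=g_\theta\,e^{(w-\rho')_+}\one\{w\le\rho'+v\}+\kappa_{\theta,v}\one_{D_\theta}.
\]
The constant $\kappa_{\theta,v}$ is chosen to make the $\mu$-integral equal to one. Then
\[
|\kappa_{\theta,v}|\,\mu(D_\theta)\le\int_{\rho'<w<\infty}e^{w-cw^2}\,d\mu .
\]
By \eqref{eq:mass}, unit cubes in the variable $z$ have uniformly bounded $\mu$-mass, and $\mu(D_\theta)\ge\lambda_-/2$ for large $n$. We can therefore fix $\rho'$, independently of $n$, $\theta$ and $v$, so that
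\[
|\kappa_{\theta,v}|\le\min(g_0,\gamma_2),\qquad |\kappa_{\theta,v}|\,\mu(D_\theta)\le\zeta/2 .
\]
On $D_\theta$ we have $1\le w\le\rho_0$, and on $\{\rho<w<\infty\}$ we have $g_{\theta,v}\le e^{w-cw^2}\le\beta$. Consequently every $g_{\theta,v}$ is a probability density satisfying (a)--(c).

Let $V$ be standard exponential. The factor $e^{(w-\rho')_+}\one\{w\le\rho'+V\}$ has mean one, so $E\kappa_{\theta,V}=0$ and $Eg_{\theta,V}=g_\theta$.

\medskip
\emph{Step 5: the equation.}
Lemma~\ref{lem:select} gives a selection $H(\Pi,W,\theta,v)\in\Pi$ with $\mu$-density $g_{\theta,v}$. Whenever it is a point with $\rho'+v<w<\infty$, replace it by a point of $\Pi$ with smallest $w$. For each $(\theta,v)$ this changes only a null event. Take $V$ independent of $(\Pi,W)$ and define
\[
U=(\Pi,W,V),\qquad G(U,\theta)=H(\Pi,W,\theta,V).
\]
By Step 4 this is a DGE. Its range lies in $\Pi$, so $m_\Theta\le f_{\hat\theta}$ on $E_n$. Now \eqref{eq:ratio} proves \eqref{eq:attain}.

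A point $y\in\Pi\cap E_n$ can belong to $G(U,A)$ only if $V\ge\sqrt n\dist(\hat\theta,A)-\rho'$. By independence,
\[
m_A(y)\le f_{\hat\theta}(y)\exp\{\rho'-\sqrt n\dist(\hat\theta,A)\}.
\]
When $\hat\theta\in\Theta$ we have $m_\Theta\ge\bar f=f_{\hat\theta}$, and \eqref{eq:local} follows.
\end{proof}

Inequality \eqref{eq:local} shows that large plausibility at the truth does not come from uninformative solution sets. We can now answer the question in the title. Call a sequence of DGEs \emph{asymptotically valid} if \eqref{eq:valid} holds with $\limsup_n$ on the left.

\begin{theorem}\label{thm:threshold}
Suppose that Assumption~\ref{ass} holds, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For every sequence of DGEs and every interior point $\theta$ of $\Theta$,
\[
\liminf_nP_\theta\{\fbel_Y(\{\theta\}^c)\ge1-\alpha\}\ge\Psi_d(\alpha).
\]
\item[(b)] The DGEs of Theorem~\ref{thm:main} satisfy
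\[
\lim_n\ \sup_A\ \sup_{\theta\notin A}P_\theta\{\fbel_Y(A)\ge1-\alpha\}=\Psi_d(\alpha).
\]
\item[(c)] Let $\phi:\Theta\to\mathbb R^k$ be twice continuously differentiable, with derivative of rank $k$ at an interior point $\theta$. For the same DGEs and every assertion $A=\phi^{-1}(A')$ with $\theta\notin A$,
\[
\limsup_nP_\theta\{\fbel_Y(A)\ge1-\alpha\}\le\Psi_k(\alpha).
\]
\end{enumerate}
In particular, an asymptotically valid sequence of DGEs exists if and only if $d\le2$.
\end{theorem}
\begin{proof}
At an interior point, $R=R^+$ with probability tending to one. Proposition~\ref{prop:ceiling} and \eqref{eq:wilks} give (a).

If $\theta\notin A$, then $\fbel_Y(A)\ge1-\alpha$ implies $\fpl_Y(\theta)\le\alpha$. By \eqref{eq:attain}, this has probability at most
\[
P_\theta(E_n^c)+P_\theta\{R_Y^+(\theta)\le(1+\epsilon_n)\alpha\},
\]
which tends uniformly to $\Psi_d(\alpha)$. Together with (a), this proves (b).

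For (c), $A^c$ contains $\Theta_0=\{\theta':\phi(\theta')=\phi(\theta)\}$. Applying \eqref{eq:attain} on a countable dense subset gives $\fpl_y(A^c)\ge(1+\epsilon_n)^{-1}\sup_{\Theta_0}R_y^+$ almost everywhere on $E_n$. By Wilks' theorem, $-2\log\sup_{\Theta_0}R_Y^+\Rightarrow\chi_k^2$.

Finally, $\Psi_d(\alpha)$ is strictly increasing in $d$, and $\Psi_2(\alpha)=\alpha$.
\end{proof}

At $\alpha=0.05$ the limits in (b) are about $0.014$, $0.05$, $0.112$ and $0.816$ for $d=1,2,3$ and $10$. Part (c) gives a positive result in every dimension. At interior points, one sequence of DGEs is asymptotically valid for assertions about every smooth full-rank feature of dimension one or two.

The equations above generate the whole sample at once. The last theorem shows that this is necessary.

\begin{theorem}\label{thm:separate}
Suppose that Assumption~\ref{ass} holds and that the DGEs have the form $X_i=G_{n,i}(U_i,\theta)$, with $U_1,\dots,U_n$ independent. Then $\fpl_Y(\theta)\to0$ in $P_\theta$-probability at every interior point $\theta$. Such DGEs are not asymptotically valid for any $d\ge1$.
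\end{theorem}
\begin{proof}
Fix $k$ and a unit vector $e$, and put $\theta_j=\theta+jn^{-3/4}e$ for $j=1,\dots,k$. Since $I(\theta)$ is positive definite, Fatou's lemma shows that the total variation distance between $p_{\theta_j}$ and $p_{\theta_{j'}}$ is at least $c_0n^{-3/4}$, for some $c_0>0$, all $j\ne j'$ and large $n$. By independence,
\[
P\{G(U,\theta_j)=G(U,\theta_{j'})\}\le(1-c_0n^{-3/4})^n\longrightarrow0 .
\]
Hence the mean density $m$ of $\{G(U,\theta_1),\dots,G(U,\theta_k)\}$ satisfies $m\le\sum_jf_{\theta_j}$ and $\int(\sum_jf_{\theta_j}-m)\,d\nu\to0$.

Under $P_\theta$, each $f_{\theta_j}(Y)/f_\theta(Y)$ tends to one in probability. Markov's inequality then gives $m(Y)/f_\theta(Y)\to k$ in probability. By Lemma~\ref{lem:hit} and \eqref{eq:fpl}, $\fpl_y(\theta)\le f_\theta(y)/m(y)$ almost everywhere on $\{m>0\}$. Since $k$ is arbitrary, the result follows.
\end{proof}

\section{Discussion}\label{s:disc}

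Non-ancillary conditioning can itself produce validity. In the models of Corollary~\ref{cor:logconcave} it turns the fiducial belief function into a valid IM, and for a bivariate normal mean it gives the exact confidence curve with no calibration step. In regular models, the failure of the usual fiducial argument has two separate causes. One is the practice of generating observations separately, and a different equation removes it. The other is the likelihood bound, which no equation removes and which rules out validity from dimension three onward.

The results also give a criterion for choosing a DGE. Among all equations for a regular model with $d\ge2$, that of Theorem~\ref{thm:main} maximizes the plausibility of every parameter value at once, on the data covered by the theorem. The maximum is the relative likelihood. The fiducial and likelihood-based constructions then agree on single parameter values. For unimodal one-parameter likelihoods, Theorem~\ref{thm:one} makes them agree on all assertions.

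Some limits should be kept in mind. The positive results concern the whole solution set, and do not make an additive fiducial distribution valid. The negative results use the assertion $\{\theta\}^c$ and the limit \eqref{eq:fpl}, taken assertion by assertion. They do not cover procedures that first enlarge the solution set, for example by taking its closure. The DGE of Theorem~\ref{thm:main} depends on $n$, is discontinuous in $\theta$, and for $d\ge2$ relies on an abstract selection. For general two-parameter models we have proved validity only asymptotically.

We do not know whether the likelihood bound can be attained in every full exponential family at every sample size.

\begin{thebibliography}{99}

\bibitem[Artstein(1983)]{Artstein1983}
Artstein, Z. (1983), ``Distributions of random sets and random selections,'' \emph{Israel Journal of Mathematics}, 46, 313--324.

\bibitem[Balch et~al.(2019)]{Balch2019}
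Balch, M.~S., Martin, R., and Ferson, S. (2019), ``Satellite conjunction analysis and the false confidence theorem,'' \emph{Proceedings of the Royal Society A}, 475, 20180565.

\bibitem[Cui and Hannig(2022)]{CuiHannig2022}
Cui, Y. and Hannig, J. (2022), ``Demystifying inferential models: A fiducial perspective,'' arXiv:2205.05612.

\bibitem[Cuzzolin(2026)]{Cuzzolin2026}
Cuzzolin, F. (2026), ``Statistical inference with belief functions: A survey,'' arXiv:2605.07908.

\bibitem[Dempster(1966)]{Dempster1966}
Dempster, A.~P. (1966), ``New methods for reasoning towards posterior distributions based on sample data,'' \emph{Annals of Mathematical Statistics}, 37, 355--374.

\bibitem[Den{\oe}ux(2014)]{Denoeux2014}
Den{\oe}ux, T. (2014), ``Likelihood-based belief function: Justification and some extensions to low-quality data,'' \emph{International Journal of Approximate Reasoning}, 55, 1535--1547.

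\bibitem[Deville and Till\'e(1998)]{DevilleTille1998}
Deville, J.-C. and Till\'e, Y. (1998), ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, 85, 89--101.

\bibitem[Fisher(1930)]{Fisher1930}
Fisher, R.~A. (1930), ``Inverse probability,'' \emph{Proceedings of the Cambridge Philosophical Society}, 26, 528--535.

\bibitem[Hannig et~al.(2016)]{Hannig2016}
Hannig, J., Iyer, H., Lai, R.~C.~S., and Lee, T.~C.~M. (2016), ``Generalized fiducial inference: A review and new results,'' \emph{Journal of the American Statistical Association}, 111, 1346--1361.

\bibitem[Kechris(1995)]{Kechris1995}
Kechris, A.~S. (1995), \emph{Classical Descriptive Set Theory}, Springer.

\bibitem[Last and Penrose(2017)]{LastPenrose2017}
Last, G. and Penrose, M. (2017), \emph{Lectures on the Poisson Process}, Cambridge University Press.

\bibitem[Li and El~Gamal(2018)]{LiElGamal2018}
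Li, C.~T. and El~Gamal, A. (2018), ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Transactions on Information Theory}, 64, 6967--6978.

\bibitem[Makur and Singh(2024)]{MakurSingh2024}
Makur, A. and Singh, J. (2024), ``Doeblin coefficients and related measures,'' \emph{IEEE Transactions on Information Theory}, 70.

\bibitem[Martin(2023)]{Martin2023}
Martin, R. (2023), ``Fiducial inference viewed through a possibility-theoretic inferential model lens,'' \emph{Proceedings of Machine Learning Research}, 215, 299--310.

\bibitem[Martin and Liu(2013)]{MartinLiu2013}
Martin, R. and Liu, C. (2013), ``Inferential models: A framework for prior-free posterior probabilistic inference,'' \emph{Journal of the American Statistical Association}, 108, 301--313.

\bibitem[Martin et~al.(2010)]{MZL2010}
Martin, R., Zhang, J., and Liu, C. (2010), ``Dempster--Shafer theory and statistical inference with weak beliefs,'' \emph{Statistical Science}, 25, 72--87.

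\bibitem[Mattila(1995)]{Mattila1995}
Mattila, P. (1995), \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press.

\bibitem[Raner(2026)]{Raner2026}
Raner, M. (2026), ``Efficient inferential models and their fiducial connections,'' arXiv:2611.32930.

\bibitem[Shafer(1976)]{Shafer1976}
Shafer, G. (1976), \emph{A Mathematical Theory of Evidence}, Princeton University Press.

\bibitem[Shafer(1982)]{Shafer1982}
Shafer, G. (1982), ``Belief functions and parametric models,'' \emph{Journal of the Royal Statistical Society, Series B}, 44, 322--352.

\bibitem[Srinivasan(2001)]{Srinivasan2001}
Srinivasan, A. (2001), ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, 588--597.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.

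\bibitem[Wasserman(1990)]{Wasserman1990}
Wasserman, L.~A. (1990), ``Belief functions and statistical inference,'' \emph{Canadian Journal of Statistics}, 18, 183--196.

\bibitem[Wilson(2000)]{Wilson2000}
Wilson, D.~B. (2000), ``Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP),'' in \emph{Monte Carlo Methods}, Fields Institute Communications 26, American Mathematical Society.

\end{thebibliography}

\end{document}
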